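\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\one}{\mathbf{1}}

\title{The Cost of Reaching the Limit of Soft Actor-Critic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft actor-critic and soft Q-learning share one limit point. We ask whether this point can be found when it is linear in $d$ known features and nothing is assumed about the dynamics. Let $H$ be the effective horizon, and let $\kappa$ bound the differences between optimal action values at a state, divided by the temperature. For long polynomial horizons we prove two thresholds, both with sharp exponents. Polynomially many samples suffice when $\kappa$ is below $d^{-1/2}$, while $\exp(d^{\Omega(1)})$ samples are needed above it, even with a simulator. Polynomial time suffices when $\kappa$ is below $H^{-1/2}$, while the problem is NP-hard above it, even with two actions. Thus entropy regularization does not make realizability sufficient for learning, even when the optimal policy is uniform up to a factor $1+o(1)$.
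\end{abstract}

\section{Preliminaries}

Let $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ be a discounted MDP with countably many states, finitely many actions and rewards in $[-1,1]$, and put $H=1/(1-\gamma)$. Given a temperature $\eta>0$ and a prior policy $\bar\pi$ of full support, the regularized value of a policy is
\begin{equation}
J(\pi)=\E^{\pi}\sum_{t\ge0}\gamma^t\Bigl[r(s_t,a_t)-\eta\KL\bigl(\pi(\cdot|s_t)\,\|\,\bar\pi(\cdot|s_t)\bigr)\Bigr],\qquad s_0\sim\rho_0 .
\end{equation}
For uniform $\bar\pi$ this is the maximum entropy objective, up to an additive constant. The equations
\begin{equation}\label{eq:bellman}
Q^\star(s,a)=r(s,a)+\gamma\E_{s'\sim P(\cdot|s,a)}V^\star(s'),\qquad
V^\star(s)=\eta\log\sum_a\bar\pi(a|s)e^{Q^\star(s,a)/\eta}
\end{equation}
have a unique bounded solution. The optimal policy is $\pi^\star=\bar\pi\,e^{(Q^\star-V^\star)/\eta}$, and its value is $J^\star=\E_{\rho_0}V^\star$ \citep{geist}.

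With exact updates, SAC \citep{sac} and soft Q-learning \citep{sql} both converge to $Q^\star$ \citep{ma}. On a large state space the updates must be approximated. We assume only that the approximation can represent the limit:
\begin{equation}\label{eq:real}
Q^\star(s,a)=\ip{\phi(s,a)}{\omega^\star}\quad\text{for all }(s,a),\qquad \|\phi(s,a)\|\le B,\quad\|\omega^\star\|\le B,
\end{equation}
where $\phi(s,a)\in\mathbb R^d$ is known and $\omega^\star$ is not. The strength of the regularization is measured by a number $\kappa$ such that
\begin{equation}\label{eq:flat}
\max_aQ^\star(s,a)-\min_aQ^\star(s,a)\le\kappa\eta\quad\text{for every $s$ reachable from $\rho_0$.}
\end{equation}
So $\kappa$ is an inverse temperature, and $e^{-\kappa}\le\pi^\star/\bar\pi\le e^{\kappa}$ on reachable states.

A learner knows $d,\gamma,\eta,B,\kappa$ and a target accuracy $\varepsilon$. An \emph{online} learner runs trajectories from $\rho_0$, may restart at any time, and sees the rewards as well as $\phi(s,\cdot)$ and $\bar\pi(\cdot|s)$ at the visited states. A learner \emph{with a simulator} also knows $\mathcal S,\phi,\bar\pi$ in full and may sample a transition from any pair $(s,a)$. The learner \emph{succeeds} if, on every MDP satisfying \eqref{eq:real} and \eqref{eq:flat}, it returns with probability at least $2/3$ a policy with $J(\pi)\ge J^\star-\varepsilon$. It is \emph{efficient} if both it and its output policy run in time polynomial in $d,H,B,|\mathcal A|,\eta,1/\eta,1/\varepsilon$ and the description length of a state.

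\section{Complexity Analysis}

We begin with two algorithms for high temperatures, then build MDPs that conceal their limit point, and conclude that the two sides meet. For $H=d^C$ with a fixed integer $C\ge3$, and the other parameters polynomial in $d$, the outcome is as follows. Here $\ll$ means smaller by an arbitrarily small fixed power of $d$.
\begin{center}
\begin{tabular}{l|ccc}
 & $\kappa\ll H^{-1/2}$ & $H^{-1/2}\ll\kappa\ll d^{-1/2}$ & $d^{-1/2}\ll\kappa$\\\hline
samples & polynomial & polynomial & $\exp(d^{\Omega(1)})$\\
time & polynomial & NP-hard & $\exp(d^{\Omega(1)})$
\end{tabular}
\end{center}
Proofs of the lemmas and propositions are in the appendices.

\subsection{Learning at High Temperature}

The only nonlinearity in \eqref{eq:bellman} is LogSumExp. We replace it by a polynomial that is accurate at the true parameter and is a lower bound at every parameter.

\begin{lemma}\label{lm:minorant}
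Let $m\ge2$ be even, and let $Z$ be a bounded random variable with mean zero and cumulants $k_j(Z)$. Put
\[
\Lambda(Z)=\log\E e^{Z},\qquad P_m(Z)=\sum_{1\le j<m}\frac{k_j(Z)}{j!}-2^m\,\E Z^m .
\]
Then $P_m(Z)\le\Lambda(Z)$. If $|Z|\le\kappa\le1/2$, then also $\Lambda(Z)-P_m(Z)\le2(2\kappa)^m$.
\end{lemma}

Polynomials of degree $m$ form a space of dimension about $d^m$, and optimistic elimination in that space tolerates errors of order $d^{-m/2}$. The error $(2\kappa)^m$ is smaller than this once $\kappa\ll d^{-1/2}$.

\begin{proposition}\label{prop:samples}
Fix $\alpha\in(0,1/2)$ and $C\ge1$, and let $d$ be large. If $\kappa\le d^{-1/2-\alpha}$ and $H,B,\eta,1/\eta,1/\varepsilon\le d^C$, then an online learner succeeds with $d^{O(C^2/\alpha)}$ transitions.
\end{proposition}

At still higher temperatures an actor-critic method suffices. Its actor maximizes the SAC objective within a box around $\bar\pi$, and its critic fits one backup by least squares.

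\begin{proposition}\label{prop:time}
If $\kappa\le\frac12H^{-1/2}$, then an efficient online learner succeeds.
\end{proposition}

\subsection{Hiding the Limit Point}\label{sec:hide}

For the lower bounds, let $\eta=1$, $H\ge20$, $\mathcal A=\{1,\dots,A\}$, and let $\bar\pi$ be uniform. For $p\in\{1/A,\dots,(A-1)/A\}$ define
\begin{equation}
\xi_p(a)=\one\{a\le pA\}-p,\qquad
f_p(u)=\log\frac1A\sum_ae^{\xi_p(a)u}=\log(1-p+pe^u)-pu .
\end{equation}
Let $E$ be a Euclidean space and $R>0$. Let $\mathcal G$ be a countable set of triples $s=(L,U,p)$ with $L,U\in E$, such that the vectors
\[
X(s,a)=L+\xi_p(a)U
\]
all have norm at most $R$. We require that $\mathcal G$ contain $s_0=(0,0,1/A)$, which is the initial state. For each vector $X=X(s,a)$, let $K(X)$ be a finitely supported distribution on $\mathcal G$.

The state space consists of $\mathcal G$ and two absorbing states $s_\pm$. The reward is $\pm1$ at $s_\pm$ and $0$ on $\mathcal G$. The features are the indicators of $\mathcal G$, $s_+$ and $s_-$, followed by $X(s,a)$, which is taken to be zero at $s_\pm$. In the \emph{null MDP} $M_0$, a pair $(s,a)$ with $s\in\mathcal G$ moves according to $K(X(s,a))$ with probability $\gamma$, and to each of $s_\pm$ with probability $(1-\gamma)/2$.

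We want to plant the value function $w+\ip Xz$, for a constant $w$ and a secret $z\in E$, while barely changing $M_0$. Its Bellman residual in $M_0$ is
\begin{equation}\label{eq:residual}
e_z(X)=w+\ip Xz-\gamma^2\,\E_{(L,U,p)\sim K(X)}\bigl[w+\ip Lz+f_p(\ip Uz)\bigr].
\end{equation}
We allow a set $\mathcal E_z$ of \emph{exposed} vectors $X$, on which the residual is not controlled.

\begin{lemma}\label{lm:hide}
Let $0\le\delta\le1/2$, and suppose that
\begin{enumerate}
\item[(i)] $w\ge2$, $\;R\le H$, $\;\|z\|\le H$ and $w+R\|z\|\le\gamma H$;
\item[(ii)] for $X\notin\mathcal E_z$, we have $|e_z(X)|\le\delta$, and $|\ip Uz|\le\kappa$ on the support of $K(X)$.
\end{enumerate}
Then there is an MDP $M_z$, differing from $M_0$ only in its transitions out of $\mathcal G$, that satisfies \eqref{eq:real} and \eqref{eq:flat} with dimension $\dim E+3$ and $B=2H$, and has $J^\star=w$. At unexposed pairs its transitions are within total variation distance $\delta$ of those of $M_0$. The value of any policy in $M_z$ obeys
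\begin{equation}\label{eq:value}
J(\pi)\le H\delta+H\Pr\nolimits^{\pi}_{M_0}\bigl(\exists t:\ s_t\in\mathcal G,\ X(s_t,a_t)\in\mathcal E_z\bigr).
\end{equation}
\end{lemma}

One may think of $X$ as a debt of size $\ip Xz$ owed to the agent. Discounting makes the debt grow, and paying it in rewards would reveal $z$. We pay it instead with the value $f_p(\ip Uz)$ of offering the agent a choice. The agent can then shift $X$ along $U$, so we must keep $X$ bounded whatever the agent does.

\begin{lemma}\label{lm:ball}
Let $0<\ell\le b$, $R=b^2/\ell$ and $H\ge\max\{20,5b^2/\ell^2\}$. If $\|X\|\le R$, $\|Y\|\le b$ and $\ip XY\le-\ell\|X\|$, then $\|\gamma^{-2}X+Y\|\le R$.
\end{lemma}

We also need the value of a choice to be quadratic up to an exponentially small error. No single $f_p$ has this property, but a mixture does.

\begin{lemma}\label{lm:quad}
Let $k\ge1$ be an integer and $A=16k^4$. There are a distribution $\nu$ on $\{1/A,\dots,(A-1)/A\}$ and a number $c\in[1/(4A),1/8]$ such that
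\[
\bigl|\E_{p\sim\nu}f_p(u)-cu^2\bigr|\le2^{-k}\qquad\text{for all }|u|\le1/5 .
\]
\end{lemma}

\subsection{Two Critical Temperatures}

We can now locate both thresholds.

\begin{theorem}[Samples]\label{thm:samples}
Fix $\alpha\in(0,1/2)$ and $C>2$. Let $d$ be large and $45d^2\le H\le d^C$.
\begin{enumerate}
\item[(a)] If $\kappa\le d^{-1/2-\alpha}$ and $B,\eta,1/\eta,1/\varepsilon$ are polynomially bounded in $d$, then an online learner succeeds with polynomially many transitions.
\item[(b)] If $\kappa\ge d^{-1/2+\alpha}$, then every successful learner needs $\exp(\Omega(d^{\alpha/5}))$ transitions. This holds even with a simulator, a uniform prior, $|\mathcal A|\le d^\alpha$, $\eta=\varepsilon=1$ and $B=2H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:samples}. For (b) we may take $\kappa=d^{-1/2+\alpha}\le1/5$. Put
\[
n=\lfloor\sqrt d\rfloor,\qquad k=\lfloor(\kappa n/256)^{1/5}\rfloor,\qquad\sigma=\kappa/k,
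\]
and take $A,\nu,c$ from Lemma~\ref{lm:quad}. Then $A\le d^\alpha$ and
\begin{equation}\label{eq:threshold}
c\sigma\ge\frac{\kappa}{64k^5}\ge\frac4n .
\end{equation}
Let $E$ be the space of symmetric $n\times n$ matrices of trace zero, with the Frobenius inner product. We have $\dim E+3\le d$, and we pad the features with zeros. The secret is $z=\theta\theta^\top-I$ with $\|\theta\|^2=n$. Thus $\|z\|\le n$, and $\ip Xz=\theta^\top X\theta$ for $X\in E$.

\emph{The kernel.} For each $X\in E$ fix an orthonormal eigenbasis $v_1,\dots,v_n$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Define elements of $E$ of norm at most one by
\[
U_1=v_1v_1^\top-I/n,\qquad U_j=\tfrac12(v_1v_j^\top+v_jv_1^\top)\quad(j\ge2).
\]
Let $\beta=c\sigma^2(n-2)/n$. By \eqref{eq:threshold}, $2\sigma/n\le\beta\le\sigma$. To sample from $K(X)$, draw $j$ uniformly from $\{1,\dots,n\}$, independently draw $p\sim\nu$, and set
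\[
U=\sigma U_j,\qquad L=\gamma^{-2}X-\bigl(\beta-\sigma/n+\sigma\one\{j=1\}\bigr)U_1 .
\]
Let $\mathcal G$ consist of all triples generated from $s_0$ by this rule under all actions. Nothing in this definition depends on $\theta$.

\emph{Boundedness.} The numbers $\lambda_1-\lambda_i$ are nonnegative and sum to $n\lambda_1$. Hence
\[
\|X\|^2+n\lambda_1^2=\sum_i(\lambda_1-\lambda_i)^2\le n^2\lambda_1^2,
\]
so $\lambda_1\ge\|X\|/n$. For any action $a$, the next vector $L+\xi_p(a)U$ equals $\gamma^{-2}X+Y$, where
\[
Y=-(\beta-\sigma/n)U_1+\sigma\bigl(\xi_p(a)-\one\{j=1\}\bigr)U_j .
\]
We have $\ip X{U_1}=\lambda_1$, $\;\ip X{U_j}=0$ for $j\ge2$, and $\xi_p(a)\le1$. Therefore
\[
\ip XY\le-\frac\sigma n\lambda_1\le-\frac{\sigma}{n^2}\|X\|,\qquad\|Y\|\le3\sigma .
\]
Since $H\ge45n^4$, Lemma~\ref{lm:ball} shows inductively that all vectors $X(s,a)$ have norm at most $R=9\sigma n^2$.

\emph{The residual.} Write $x_j=v_j^\top\theta$, and call $X$ exposed if $\max_jx_j^2>k$. We have $\ip{U_1}z=x_1^2-1$ and $\ip{U_j}z=x_1x_j$ for $j\ge2$. Because $\sum_jx_j^2=n$, the quartic terms cancel:
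\begin{equation}\label{eq:identity}
\sum_{j=1}^n\ip{U_j}z^2=(x_1^2-1)^2+x_1^2(n-x_1^2)=(n-2)\ip{U_1}z+n-1 .
\end{equation}
If $X$ is unexposed, then $|\ip Uz|\le\sigma k=\kappa$. Lemma~\ref{lm:quad} and \eqref{eq:identity} give
\[
\Bigl|\E f_p(\ip Uz)-\beta\ip{U_1}z-c\sigma^2\tfrac{n-1}n\Bigr|\le2^{-k}.
\]
Also $\E L=\gamma^{-2}X-\beta U_1$. With the choice
\[
w=\frac{\gamma^2}{1-\gamma^2}\,c\sigma^2\,\frac{n-1}n,
\]
substitution in \eqref{eq:residual} yields $|e_z(X)|\le\delta:=2^{-k}$. This verifies condition (ii) of Lemma~\ref{lm:hide}. Condition (i) follows from
\[
c\sigma^2H/3\le w\le c\sigma^2H,\qquad16/n^2\le c\sigma^2\le1/200,\qquad Rn\le2n^3\le H/2 .
\]

\emph{Indistinguishability.} Draw $\theta$ uniformly from the sphere of radius $\sqrt n$. For a unit vector $v$, the standard spherical tail bound is $\Pr(|v^\top\theta|>t)\le2e^{-t^2/2}$. Thus any fixed $X$ is exposed with probability at most $q:=2ne^{-k/2}$. Note that $\delta\le q$.

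Suppose a learner succeeds with $T$ transitions, and couple its runs on $M_0$ and $M_z$. The queries and the output $\pi_0$ of the run on $M_0$ are independent of $\theta$. So the two runs differ with probability at most $T(q+\delta)$.

A trajectory in $M_0$ spends $H$ steps in $\mathcal G$ on average. The right side of \eqref{eq:value} for $\pi_0$ therefore has expectation at most $H\delta+H^2q$. Success on $M_z$ requires a value of at least $w-1\ge1$, so Markov's inequality gives
\[
\tfrac23\le T(q+\delta)+H\delta+H^2q\le2q(T+H^2).
\]
Hence $T\ge e^{k/2}/(6n)-H^2$, and $k=\Theta(d^{\alpha/5})$.
\end{proof}

The threshold comes from \eqref{eq:threshold}. Each step repays about $c\sigma^2$ of the debt, while the one direction in $n$ that is not orthogonal to $X$ costs $\sigma/n$. If the secret solves a hard combinatorial problem, its constraints let us remove that direction.

\begin{theorem}[Time]\label{thm:time}
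Fix $\alpha\in(0,1/2)$ and an integer $C\ge1$.
\begin{enumerate}
\item[(a)] For $\kappa\le\frac12H^{-1/2}$, an efficient online learner succeeds.
\item[(b)] Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner succeeds for $\kappa=H^{-1/2+\alpha}$ and $H=d^C$. This holds even with a simulator, a uniform prior, two actions, $\eta=\varepsilon=1$ and $B=2H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) is Proposition~\ref{prop:time}. For (b), we use the NP-completeness of deciding whether the vertices of a $3$-uniform hypergraph can be coloured $\pm1$ with no monochromatic edge \citep{lovasz}. Call such a colouring proper. Take three disjoint copies of the input hypergraph, with $n\ge9$ vertices in total.

Choose $d=\mathrm{poly}(n)$ with $d\ge n^2$ and $\kappa^2H=H^{2\alpha}\ge288000n^2$. Let $\sigma\in[\kappa/2,\kappa]$ be a power of two. We use $A=2$, so $p=1/2$ and $f(u):=f_{1/2}(u)=\log\cosh(u/2)$. Put
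\[
\beta=f(\sigma)/6\in[\sigma^2/60,\sigma^2/48],\qquad N=\lceil30n^2/\sigma\rceil,\qquad h=\frac{\sigma}{8N},\qquad R=120n .
\]
The space $E$ has one coordinate, with unit vector $\mathbf e_{ij}$, for each unordered pair of distinct vertices. Again $\dim E+3\le d$. Let $\mathcal G$ consist of the triples $(L,U,1/2)$ such that $\|L\pm U/2\|\le R$ and all coordinates of $L$ and $U/2$ lie in $h\mathbb Z$. These states have descriptions of polynomial length. If a proper colouring $\theta\in\{\pm1\}^n$ exists, the secret is given by $z_{ij}=\theta_i\theta_j$, so $\|z\|\le n$.

\emph{The kernel.} All ties below are broken by a fixed rule. Given $X$, choose a pair $\{i,j\}$ maximizing $|X_{ij}|$. Let $\chi$ be the sign of $X_{ij}$, where zero has sign $+1$. Choose a copy of the hypergraph that contains neither $i$ nor $j$, and colour each of its vertices $t$ by the sign of
\[
y_t=X_{it}+\chi X_{jt}.
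\]
If this colouring is proper, call $X$ exposed and let $K(X)$ be the point mass at $s_0$. Exposure does not depend on $\theta$ and can be tested in polynomial time. Any exposed $X$ solves the input instance.

Otherwise choose a monochromatic edge. For each of its three vertices $t$, denote the other two by $t',t''$. For $u\in[0,1]$, let $W_t(u)\in E$ be the coefficient vector of the polynomial
\[
\frac\sigma2\,(\theta_i+\chi\theta_j)\Bigl(u\theta_t-\frac{1-u}2(\theta_{t'}+\theta_{t''})\Bigr).
\]
Then $\|W_t(u)\|\le\sigma$, $\;\|W_t(u)-W_t(u')\|\le2\sigma|u-u'|$, and
\[
\ip X{W_t(u)}=\frac\sigma2\Bigl(uy_t-\frac{1-u}2(y_{t'}+y_{t''})\Bigr).
\]
Since $y_t,y_{t'},y_{t''}$ have the same sign, the last expression vanishes at some $u_t^\circ\in[0,1]$. Round $u_t^\circ$ down to a multiple $u_t$ of $1/N$.

Choose probabilities $\lambda_t$ on the three vertices so that $\lambda_t[f(\sigma)-f(\sigma u_t)]$ does not depend on $t$. If some $u_t=1$, put all the mass on that vertex. Otherwise take $\lambda_t$ inversely proportional to the bracket. The number
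\[
\Gamma=\lambda_tf(\sigma)+\lambda_{t'}f(\sigma u_{t'})+\lambda_{t''}f(\sigma u_{t''})
\]
is then the same for all three choices of $t$. Taking the largest $\lambda_t$ shows that $\Gamma\ge f(\sigma)/3=2\beta$.

To sample from $K(X)$, set $U=W_t(u_t)$ with probability $2\beta\lambda_t/\Gamma$ for each $t$, and $U=0$ with the remaining probability. Obtain $L$ by rounding each coordinate of $\gamma^{-2}X-\beta\chi\mathbf e_{ij}$ randomly to an adjacent point of $h\mathbb Z$, preserving its mean. Every nonzero bracket above is at least inverse polynomial. Hence $K(X)$ can be sampled in polynomial time to total variation error $2^{-n}$, without knowing $\theta$.

\emph{Boundedness.} For unexposed $X$, write $L\pm U/2=\gamma^{-2}X+Y$. Then $Y$ is the sum of three terms: $-\beta\chi\mathbf e_{ij}$, a vector orthogonal to $X$ of norm at most $\sigma/2$, and a rounding error of norm at most
\[
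nh+\sigma/N\le2nh\le\beta/(2n).
\]
Since $|X_{ij}|\ge\|X\|/n$, we obtain
\[
\ip XY\le-\frac{\beta}{2n}\|X\|\le-\frac{\sigma^2}{120n}\|X\|,\qquad\|Y\|\le\sigma .
\]
As $H\ge72000n^2/\sigma^2$, Lemma~\ref{lm:ball} gives $\|L\pm U/2\|\le R$. The coordinates of $U/2$ are multiples of $h$, so $K(X)$ is supported on $\mathcal G$.

\emph{The residual.} Let $\theta$ be proper and $X$ unexposed. Exactly one vertex of the chosen edge differs from the other two under $\theta$. If $\theta_i=-\chi\theta_j$, then $\ip{W_t(u_t)}z=0$. If $\theta_i=\chi\theta_j$, then $|\ip{W_t(u_t)}z|$ equals $\sigma$ when $t$ is that vertex, and $\sigma u_t$ otherwise. So $|\ip Uz|\le\kappa$. Since $f$ is even and $f(0)=0$,
\[
\E f(\ip Uz)=2\beta\,\one\{\theta_i=\chi\theta_j\}=\beta+\beta\chi z_{ij}.
\]
With $w=\gamma^2\beta/(1-\gamma^2)$, this gives $e_z(X)=0$. Moreover $400n^2\le w\le H/48$ and $Rn\le H/600$. Thus Lemma~\ref{lm:hide} applies with $\delta=0$.

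\emph{The reduction.} Run the learner on $M_0$. Then run its output policy on $M_0$ for $10H$ episodes of length $\lceil H\log(2H)\rceil$. Enforce the polynomial time bounds throughout, and accept if an exposed $X$ is ever encountered. An input with no proper colouring is never accepted.

If a proper colouring exists, the runs on $M_0$ and $M_z$ agree until the first exposed query. So with probability at least $2/3$, either such a query occurs or the output policy has value at least $w-1\ge1$ in $M_z$. In the second case, \eqref{eq:value} shows that the policy reaches an exposed vector in $M_0$ with probability at least $1/H$. Truncating an episode loses at most $1/(2H)$ of this probability. We therefore accept with probability at least $\frac23(1-e^{-5})-o(1)>\frac12$, where $o(1)$ accounts for sampling error. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

These theorems delimit how far the agreement of SAC and soft Q-learning can be carried beyond exact updates. Once $\kappa\gg H^{-1/2}$, representing their common limit does not guarantee that either method, or any other, finds it efficiently. This contrasts with linear Bellman completeness, where every backup is representable and efficient learners exist \citep{gm,fan}.

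The closest earlier result is that of \citet{fmr}. They learn a linear regularized optimal value function in polynomial time, in finite-horizon problems where the learner can reset to visited states. Regularization is also known to help with deterministic dynamics \citep{xpo} and in planning at a fixed discount \citep{grill}. Theorem~\ref{thm:samples} shows that there is no discounted analogue of the result of \citet{fmr}, even with a simulator.

Without regularization, exponential sample lower bounds for a linear $Q^\star$ were proved by \citet{was}, \citet{wwk} and \citet{wsg}, and NP-hardness by \citet{kane}. We borrow from them the plan of comparing a planted MDP with an uninformative one. Their constructions use an exact maximum over actions, whereas our optimal policies are almost uniform. The proof of Proposition~\ref{prop:samples} combines Lemma~\ref{lm:minorant} with optimistic elimination \citep{olive,bilinear} and a polynomial lifting in the spirit of \citet{tensorplan}. The square-root amplification of errors is familiar from \citet{dkwy} and \citet{lsw}. Proposition~\ref{prop:time} adapts the classical contraction argument of \citet{tvr} and \citet{mmr}. What is new there is that its range is essentially the best possible for any efficient learner.

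A nonuniform KL prior reduces Theorem~\ref{thm:samples}(b) to two actions. At $(L,U,p)$, merge the first $pA$ actions into one action and the others into a second, and give them prior probabilities $p$ and $1-p$. The function $f_p$ and the proof are unchanged. We have not determined the sample threshold for two actions under a uniform prior, or for horizons much shorter than $d^2$.

\begin{thebibliography}{99}

\bibitem[Du et al.(2020)]{dkwy}
S.~Du, S.~Kakade, R.~Wang, and L.~Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.

\bibitem[Du et al.(2021)]{bilinear}
S.~Du, S.~Kakade, J.~Lee, S.~Lovett, G.~Mahajan, W.~Sun, and R.~Wang. Bilinear classes: A structural framework for provable generalization in RL. \emph{ICML}, 2021.

\bibitem[Fan(2026)]{fan}
C.~Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.

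\bibitem[Foster et al.(2025)]{fmr}
D.~Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. \emph{COLT}, 2025.

\bibitem[Geist et al.(2019)]{geist}
M.~Geist, B.~Scherrer, and O.~Pietquin. A theory of regularized Markov decision processes. \emph{ICML}, 2019.

\bibitem[Golowich and Moitra(2024)]{gm}
N.~Golowich and A.~Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. \emph{COLT}, 2024.

\bibitem[Grill et al.(2019)]{grill}
J.-B.~Grill, O.~Darwiche Domingues, P.~M\'enard, R.~Munos, and M.~Valko. Planning in entropy-regularized Markov decision processes and games. \emph{NeurIPS}, 2019.

\bibitem[Haarnoja et al.(2017)]{sql}
T.~Haarnoja, H.~Tang, P.~Abbeel, and S.~Levine. Reinforcement learning with deep energy-based policies. \emph{ICML}, 2017.

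\bibitem[Haarnoja et al.(2018)]{sac}
T.~Haarnoja, A.~Zhou, P.~Abbeel, and S.~Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. \emph{ICML}, 2018.

\bibitem[Jiang et al.(2017)]{olive}
N.~Jiang, A.~Krishnamurthy, A.~Agarwal, J.~Langford, and R.~Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. \emph{ICML}, 2017.

\bibitem[Kane et al.(2022)]{kane}
D.~Kane, S.~Liu, S.~Lovett, and G.~Mahajan. Computational-statistical gap in reinforcement learning. \emph{COLT}, 2022.

\bibitem[Lattimore et al.(2020)]{lsw}
T.~Lattimore, C.~Szepesv\'ari, and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.

\bibitem[Lov\'asz(1973)]{lovasz}
L.~Lov\'asz. Coverings and colorings of hypergraphs. \emph{Proc.\ 4th Southeastern Conference on Combinatorics, Graph Theory and Computing}, 1973.

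\bibitem[Ma(2023)]{ma}
J.~Ma. The point to which soft actor-critic converges. \emph{ICLR Tiny Papers}, 2023.

\bibitem[Melo et al.(2008)]{mmr}
F.~Melo, S.~Meyn, and M.~I.~Ribeiro. An analysis of reinforcement learning with function approximation. \emph{ICML}, 2008.

\bibitem[Nemirovski et al.(2009)]{njls}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J.\ Optim.}, 19, 2009.

\bibitem[Tsitsiklis and Van Roy(1997)]{tvr}
J.~Tsitsiklis and B.~Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans.\ Automat.\ Control}, 42, 1997.

\bibitem[Wang et al.(2021)]{wwk}
Y.~Wang, R.~Wang, and S.~Kakade. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. \emph{NeurIPS}, 2021.

\bibitem[Weisz et al.(2021a)]{was}
G.~Weisz, P.~Amortila, and C.~Szepesv\'ari. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. \emph{ALT}, 2021.

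\bibitem[Weisz et al.(2021b)]{tensorplan}
G.~Weisz, P.~Amortila, B.~Janzer, Y.~Abbasi-Yadkori, N.~Jiang, and C.~Szepesv\'ari. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. \emph{COLT}, 2021.

\bibitem[Weisz et al.(2022)]{wsg}
G.~Weisz, C.~Szepesv\'ari, and A.~Gy\"orgy. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. \emph{ALT}, 2022.

\bibitem[Wilson(1970)]{wilson}
M.~W.~Wilson. Necessary and sufficient conditions for equidistant quadrature formula. \emph{SIAM J.\ Numer.\ Anal.}, 7, 1970.

\bibitem[Xie et al.(2024)]{xpo}
T.~Xie, D.~Foster, A.~Krishnamurthy, C.~Rosset, A.~Awadallah, and A.~Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^\star$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lm:minorant}}

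Let $N=(\E Z^m)^{1/m}$, which we may assume positive, and put $g(\zeta)=\sum_{0\le j<m}\zeta^j\E Z^j/j!$. We have $\E Z=0$ and $|\E Z^j|\le N^j$ for $j\le m$. Hence, for complex $|\zeta|\le1/N$,
\[
|g(\zeta)-1|\le e-2<3/4 .
\]
On this disc $\log g$ is analytic and bounded in modulus by $\log4<2$. By Cauchy's estimate its Taylor coefficients satisfy $|a_j|\le2N^j$. Also $a_0=a_1=0$, and $a_j=k_j(Z)/j!$ for $1\le j<m$. Write $S=\sum_{j<m}a_j$, so that $P_m(Z)=S-(2N)^m$.

Suppose $N\le1/2$. Since $m$ is even, $e^x\ge\sum_{j<m}x^j/j!$ for all real $x$. Therefore
\[
\Lambda(Z)\ge\log g(1)\ge S-4N^m\ge P_m(Z).
\]
If $N>1/2$, then
\[
S\le\sum_{j=2}^{m-1}2^{1-j}(2N)^j\le(2N)^m,
\]
so $P_m(Z)\le0\le\Lambda(Z)$ by Jensen's inequality.

Finally, let $|Z|\le\kappa\le1/2$. The same Cauchy estimate, applied to $\E e^{\zeta Z}$ on $|\zeta|\le1/\kappa$, gives $|\Lambda(Z)-S|\le4\kappa^m$. Thus $\Lambda(Z)-P_m(Z)\le4\kappa^m+(2\kappa)^m\le2(2\kappa)^m$. \qed

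\section{Proof of Proposition \ref{prop:samples}}

We may take $\kappa=d^{-1/2-\alpha}$. Let $m$ be the least even integer with $2\alpha m\ge6C+2$, and put $\tau=2\eta H(2\kappa)^m$ and $T=d^{m+1}$. For large $d$,
\begin{equation}\label{eq:tau}
\frac{\varepsilon^2}{16\tau^2}\ge\frac{d^{m+2\alpha m-6C}}{64\cdot4^m}\ge T .
\end{equation}

Center the features by $x(s,a)=\phi(s,a)-\sum_{a'}\bar\pi(a'|s)\phi(s,a')$. Let $\Lambda_s(\theta)$ and $P_s(\theta)$ be the quantities of Lemma~\ref{lm:minorant} for $Z=\ip\theta{x(s,a)}$ with $a\sim\bar\pi(\cdot|s)$. Then $P_s$ is a polynomial in $\theta$ of degree at most $m$. Define
\[
\pi_\theta(a|s)=\bar\pi(a|s)\exp\bigl(\ip\theta{x(s,a)}-\Lambda_s(\theta)\bigr),
\]
and associate with each policy $\pi$ the polynomial
\[
G_\pi(\theta)=\E^\pi\sum_{t\ge0}\gamma^t\bigl[r(s_t,a_t)-\eta\ip\theta{x(s_t,a_t)}+\eta P_{s_t}(\theta)\bigr].
\]

Let $\theta^\star=\omega^\star/\eta$. Then $Q^\star(s,a)-V^\star(s)=\eta[\ip{\theta^\star}{x(s,a)}-\Lambda_s(\theta^\star)]$. Telescoping \eqref{eq:bellman} along a trajectory gives
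\[
G_\pi(\theta^\star)=J^\star-\eta\,\E^\pi\sum_t\gamma^t\bigl[\Lambda_{s_t}(\theta^\star)-P_{s_t}(\theta^\star)\bigr].
\]
Moreover, replacing $P_s$ by $\Lambda_s$ in $G_{\pi_\theta}(\theta)$ gives exactly $J(\pi_\theta)$. By \eqref{eq:flat} and Lemma~\ref{lm:minorant}, for all $\pi$ and $\theta$,
\begin{equation}\label{eq:two}
|G_\pi(\theta^\star)-J^\star|\le\tau,\qquad J(\pi_\theta)\ge G_{\pi_\theta}(\theta).
\end{equation}

In round $i=1,\dots,T$ the learner proceeds as follows.
\begin{enumerate}
\item Choose $(\theta_i,v_i)$ to maximize $v$ subject to $\|\theta\|\le B/\eta$, $\;|v|\le H$, and $|v-\widehat G_l(\theta)|\le2\tau$ for all $l<i$.
\item Run $\pi_{\theta_i}$ to find a polynomial $\widehat G_i$ of degree at most $m$ that is within $\tau$ of $G_{\pi_{\theta_i}}$ on the ball $\|\theta\|\le B/\eta$.
\item Return $\pi_{\theta_i}$ if $\widehat G_i(\theta_i)\ge v_i-\varepsilon/2$.
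\end{enumerate}
Each of the at most $(d+1)^m$ coefficients of $G_\pi$ is the mean of an observable discounted sum, with terms bounded by $d^{O(Cm)}$. It suffices to estimate the coefficients to accuracy $d^{-O(Cm)}$. Truncate trajectories after $O(HCm\log d)$ steps and apply Hoeffding's inequality with a union bound. Then $d^{O(Cm)}=d^{O(C^2/\alpha)}$ transitions make step 2 correct in all rounds, with probability at least $2/3$. We work on this event.

By \eqref{eq:two}, the pair $(\theta^\star,J^\star)$ is always feasible, so $v_i\ge J^\star$. A returned policy has value at least $v_i-\varepsilon/2-\tau\ge J^\star-\varepsilon$. It remains to show that some policy is returned.

Suppose not. Write $v_i-\widehat G_l(\theta_i)=\ip{a_l}{b_i}$, where $b_i$ lists $v_i$ and the monomials in $\theta_i$ of degree at most $m$. These vectors have dimension $D\le(d+1)^m+1$ and norms at most some $M=d^{O(Cm)}$. Let
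\[
\Sigma_i=(\tau/M)^2I+\sum_{l<i}a_la_l^\top .
\]
Step 1 and \eqref{eq:tau} give $b_i^\top\Sigma_ib_i\le4T\tau^2\le\varepsilon^2/4$, while step 3 gives $\ip{a_i}{b_i}>\varepsilon/2$. By Cauchy--Schwarz, $a_i^\top\Sigma_i^{-1}a_i\ge1$, so $\det\Sigma_{i+1}\ge2\det\Sigma_i$. Consequently
\[
2^T\le(1+TM^4/\tau^2)^D .
\]
This implies $T=O_{C,\alpha}(d^m\log d)$, which contradicts $T=d^{m+1}$ for large $d$. \qed

\section{Proof of Proposition \ref{prop:time}}

Let $\Pi_s$ be the set of action distributions $\pi$ with $|\pi(a)/\bar\pi(a|s)-1|\le(2H)^{-1/2}$ for all $a$. Define
\begin{equation}\label{eq:actor}
V_Q(s)=\max_{\pi\in\Pi_s}\bigl[\ip\pi{Q(s,\cdot)}-\eta\KL(\pi\,\|\,\bar\pi(\cdot|s))\bigr],\qquad\mathcal TQ=r+\gamma PV_Q .
\end{equation}
The maximizer has ratios $\pi(a)/\bar\pi(a|s)$ equal to $e^{(Q(s,a)-\lambda)/\eta}$ clipped to the allowed interval. The normalizer $\lambda$ is found by bisection. Since $e^\kappa-1\le1.3\kappa\le(2H)^{-1/2}$, we have $\pi^\star(\cdot|s)\in\Pi_s$ at reachable states. There $V_{Q^\star}=V^\star$ and $\mathcal TQ^\star=Q^\star$.

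Put $\chi=1+1/(2H)$, so that $\gamma\chi\le1-1/(2H)$, and let
\[
D_Q(s)^2=\sum_a\bar\pi(a|s)\bigl(Q(s,a)-Q^\star(s,a)\bigr)^2 .
\]
Every $\pi\in\Pi_s$ satisfies $\sum_a\pi(a)^2/\bar\pi(a|s)\le\chi$. By Cauchy--Schwarz, at reachable states,
\begin{equation}\label{eq:cs}
|\ip\pi{(Q-Q^\star)(s,\cdot)}|\le\sqrt\chi\,D_Q(s),\qquad|V_Q(s)-V^\star(s)|\le\sqrt\chi\,D_Q(s).
\end{equation}
Let $\mu$ be the normalized discounted state-action occupancy of $\bar\pi$, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. The state marginal of $\mu$ is $(1-\gamma)\rho_0+\gamma\mu P\ge\gamma\mu P$. Jensen's inequality and \eqref{eq:cs} then give
\[
\|\mathcal TQ-Q^\star\|_\mu\le\sqrt{\gamma\chi}\,\|Q-Q^\star\|_\mu\le\Bigl(1-\frac1{4H}\Bigr)\|Q-Q^\star\|_\mu .
\]

Start from $Q_0=0$. Obtain $Q_{i+1}$ by least-squares regression of $r+\gamma V_{Q_i}(s')$ on $(s,a)\sim\mu$, over the convex class $\{\ip\phi\omega:\|\omega\|\le B\}$. Independent samples come from running $\bar\pi$ for a geometric number of steps with mean $H$.

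For a convex loss on a ball of radius $B$, with stochastic gradients bounded by $G$, averaged projected stochastic gradient descent on $N$ samples has expected excess risk $O(BG/\sqrt N)$ \citep{njls}. Here $G$ is polynomial in $B$. So polynomially many samples give expected excess risk at most $\zeta^2$, for any inverse polynomial $\zeta$.

Let $Q^\circ$ be the $L^2(\mu)$ projection of $\mathcal TQ_i$ on the class. By convexity, the excess risk is at least $\|Q_{i+1}-Q^\circ\|_\mu^2$. Since the class contains $Q^\star$, we also have $\|Q^\circ-Q^\star\|_\mu\le\|\mathcal TQ_i-Q^\star\|_\mu$. Induction yields
\begin{equation}\label{eq:critic}
\E\|Q_i-Q^\star\|_\mu\le\Bigl(1-\frac1{4H}\Bigr)^iH+4H\zeta .
\end{equation}

Return the maximizer $\hat\pi$ in \eqref{eq:actor} for the last iterate $Q$. Telescoping \eqref{eq:bellman} gives $J^\star-J(\hat\pi)=\E^{\hat\pi}\sum_t\gamma^tg(s_t)$, where
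\[
g(s)=V^\star(s)-V_Q(s)+\ip{\hat\pi(\cdot|s)}{(Q-Q^\star)(s,\cdot)}\le3D_Q(s)
\]
by \eqref{eq:cs}. The likelihood ratio of the first $t$ actions under $\hat\pi$, relative to $\bar\pi$, has second moment at most $\chi^t$. Two applications of Cauchy--Schwarz give
\[
J^\star-J(\hat\pi)\le3\Bigl(\sum_t(\gamma\chi)^t\Bigr)^{1/2}\Bigl(\sum_t\gamma^t\,\E^{\bar\pi}D_Q(s_t)^2\Bigr)^{1/2}\le5H\|Q-Q^\star\|_\mu .
\]
By \eqref{eq:critic}, the expected suboptimality is at most $\varepsilon/10$ after polynomial expected time. Stop at ten times this time bound. Markov's inequality leaves a success probability of at least $4/5$. \qed

\section{Proof of Lemma \ref{lm:hide}}

Let $s\in\mathcal G$ and $X=X(s,a)$. Define the transition from $(s,a)$ in $M_z$ as follows.
\begin{itemize}
\item If $X\notin\mathcal E_z$, move according to $K(X)$ with probability $\gamma$, and to $s_\pm$ with probability $\frac{1-\gamma}2\bigl(1\pm e_z(X)/\gamma\bigr)$.
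\item If $X\in\mathcal E_z$, move to $s_\pm$ with probability $\frac12\bigl(1\pm(w+\ip Xz)/(\gamma H)\bigr)$.
\end{itemize}
Conditions (i) and (ii) make these valid probabilities. At an unexposed pair, the distance from $M_0$ is $(1-\gamma)|e_z(X)|/(2\gamma)\le\delta$.

Consider the bounded function given by $Q(s_\pm,a)=\pm H$ and by $Q(s,a)=w+\ip{X(s,a)}z$ on $\mathcal G$. Its LogSumExp is $\pm H$ at $s_\pm$, and at $(L,U,p)$ it is
\[
V(L,U,p)=w+\ip Lz+f_p(\ip Uz).
\]
The backup of $V$ at an unexposed pair is $\gamma^2\E_{K(X)}V+e_z(X)=w+\ip Xz$. At an exposed pair it is $w+\ip Xz$ by construction. At $s_\pm$ it is $\pm(1+\gamma H)=\pm H$. Thus $Q$ solves \eqref{eq:bellman}, and $Q=Q^\star$.

This proves \eqref{eq:real} with $\omega^\star=(w,H,-H,z)$ and $B=2H$, and it gives $J^\star=V(s_0)=w$. The range of $Q^\star$ at $(L,U,p)$ is $|\ip Uz|$. It is zero at $s_0$ and $s_\pm$. Every other reachable state is drawn from $K(X)$ for an unexposed $X$, so \eqref{eq:flat} follows from (ii).

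Finally, $J(\pi)$ is at most the unregularized return. Accounting for that return at the moment of absorption, it equals
\[
\E^\pi\sum_t\gamma^t\,\one\{s_t\in\mathcal G\}\;\gamma H\bigl[P(s_+|s_t,a_t)-P(s_-|s_t,a_t)\bigr].
\]
An unexposed pair contributes $\gamma^te_z(X)\le\gamma^t\delta$. An exposed pair contributes at most $H$ and occurs at most once. Transitions into $\mathcal G$ from unexposed pairs are identical in $M_z$ and $M_0$. So the probability of reaching an exposed pair is the same in both, which proves \eqref{eq:value}. \qed

\section{Proof of Lemma \ref{lm:ball}}

Writing $t=\|X\|$, we have
\[
\|\gamma^{-2}X+Y\|^2\le g(t):=\gamma^{-4}t^2-2\ell t+b^2 .
\]
Since $g$ is convex, it suffices to check $t=0$ and $t=R$. First, $g(0)=b^2\le R^2$. Second,
\[
\gamma^{-4}-1\le\frac4{H-4}\le\frac5H\le\frac{\ell^2}{b^2},
\]
so $g(R)=R^2+(\gamma^{-4}-1)R^2-b^2\le R^2$. \qed

\section{Proof of Lemma \ref{lm:quad}}

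Let $p_i=i/A$ for $1\le i<A$. We first find weights $\lambda_i\ge0$ such that
\begin{equation}\label{eq:quadrature}
\sum_i\lambda_iq(p_i)=\int_0^1q(p)\,dp\qquad\text{for all polynomials $q$ of degree at most $k$.}
\end{equation}
Such rules are classical \citep{wilson}, and a short argument gives the version we need. By Farkas' lemma, it suffices to show that $\int_0^1q\ge0$ whenever $q(p_i)\ge0$ for all $i$.

Let $M=\max_{[0,1]}|q|>0$. Markov's polynomial inequality states that $|q'|\le2k^2M$ on $[0,1]$. Every point is within $1/A$ of some $p_i$, so
\[
q\ge-\frac{2k^2M}A=-\frac M{8k^2}\qquad\text{on }[0,1].
\]
In particular $q$ attains the value $+M$. Hence $q\ge M/2$ on a subinterval of length $1/(4k^2)$. Together these bounds give $\int_0^1q\ge0$, which proves \eqref{eq:quadrature}.

The weights sum to one, so $W=\sum_i\lambda_i/(p_i(1-p_i))$ lies in $[4,2A]$. Put
\[
\nu(p_i)=\frac{\lambda_i}{Wp_i(1-p_i)},\qquad c=\frac1{2W},\qquad F(u)=\E_{p\sim\nu}f_p(u).
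\]
For $|u|\le1/5$, the number $y=e^u-1$ satisfies $|y|\le1/4$. Direct calculation gives
\[
F''(u)=\frac{e^u}W\sum_i\frac{\lambda_i}{(1+p_iy)^2},\qquad\int_0^1\frac{dp}{(1+py)^2}=e^{-u}.
\]
Expand $(1+py)^{-2}=\sum_{j\ge0}(j+1)(-py)^j$. By \eqref{eq:quadrature}, the sum and the integral agree on the terms with $j\le k$. For $j>k$, both assign to $p^j$ a value in $[0,1]$. Therefore
\[
|F''(u)-2c|\le\frac{e^u}W\sum_{j>k}(j+1)4^{-j}\le2^{-k}.
\]
Since $F(0)=F'(0)=0$, integrating twice proves the lemma. \qed

\end{document}
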